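# Oblivious Dimension Reduction for k-Means – A Short Proof via Cauchy–Schwarz

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short, elementary proof that a Gaussian random projection onto $O\left(\frac{\log (k/\delta)}{\varepsilon^2}\right)$ dimensions preserves the costs of all $k$-means clusterings of a point set within a factor $1\pm\varepsilon$, with probability $1-\delta$. This implies the bound $O\left(\frac{\log k+\log\log n}{\varepsilon^6}\log\frac1\varepsilon\right)$ of [Becchetti et al., STOC'19]. It also removes the $\log\frac1\varepsilon$ term from the $k$-means case of [Makarychev et al., STOC'19].

The proof writes the error as three sums and bounds them with the inequalities of Markov and Cauchy–Schwarz. The only fact it needs about Gaussians is the moment generating function of a chi-squared variable.

## 1 Introduction

Many geometric problems can be solved on a random low-dimensional image of the input. In the *Euclidean $k$-means problem*, the input consists of the rows $A_1,\dots,A_n$ of an $n\times d$ matrix $A$. A *clustering* partitions the rows into at most $k$ parts, and its cost is the sum of the squared distances from each point to the centroid of its part. We want to replace $A$ by $AS$, for a random $d\times m$ matrix $S$, so that every clustering keeps its cost up to a factor $1\pm\varepsilon$. The reduction is *oblivious* if the distribution of $S$ does not depend on $A$.

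A single clustering is easy to preserve, but there are exponentially many of them. Becchetti, Bury, Cohen-Addad, Grandoni and Schwiegelshohn [1, Theorem 5.3] proved that $m\in O\left(\frac{\log k+\log\log n}{\varepsilon^6}\log\frac1\varepsilon\right)$ is enough for all of them at once. Independently, Makarychev, Makarychev and Razenshteyn [9] obtained $m\in O\left(\frac{\log (k/\varepsilon)}{\varepsilon^2}\right)$. Each proof builds a combinatorial structure to control how distorted pairs of points can accumulate inside a cluster. We show that a direct calculation suffices.

> For any $A$, a Gaussian projection onto $O\left(\frac{\log(k/\delta)}{\varepsilon^2}\right)$ dimensions changes the cost of no clustering by more than an $\varepsilon$-fraction, except with probability $\delta$.

The formal statement is Theorem 5.2. Its guarantee is that of [1]: two-sided, simultaneous over all clusterings, and with no additive offset. Its dimension is also within the bound of the data-dependent reduction in [1, Theorem B.5].

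### 1.1 Related Work

**Distances and Subspaces.** The Johnson–Lindenstrauss Lemma [6] gives $m\in O(\varepsilon^{-2}\log n)$ by preserving all distances. With $O(k/\varepsilon^2)$ dimensions, Boutsidis et al. [2] obtained a $2+\varepsilon$ approximation, which Cohen et al. [4] improved to $1+\varepsilon$. Cohen et al. also obtained a $9+\varepsilon$ approximation with $O(\varepsilon^{-2}\log k)$ dimensions. Their two analyses are the closest to ours, and Section 3 says what we take from each.

**Logarithmic Dependence on k.** The proof in [1] constructs a tree of clusterings. It cuts each node into rings, reclusters the rings, and recurses while the cost drops. Leaves where the cost stopped dropping are handled by counting distorted pairs.

The simplest earlier proof known to us is that of [9]. It selects a worst cluster as a function of the projection. It then deletes points until the distorted pairs in that cluster form an everywhere sparse graph, moves the deleted points to their optimal centers, and shows that sparsity implies cost preservation. The deletion step is a separate theorem on random graphs, proved through an inductively constructed measure. This step does not depend on the objective, so specializing to $k$-means does not shorten it. It remains in use, for instance in recent work on min-sum clustering [5].

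Our proof uses no tree, distortion graph, induction or relocation of points. It is specific to squared distances, whereas [9] also covers $k$-median and other powers.

**Coresets.** Charikar and Waingarten [3] derive dimension reduction from coreset constructions. Their argument preserves the optimal value, but does not give the guarantee for all clusterings.

**Lower Bounds.** As noted in [9], preserving all clusterings of $k+1$ points means preserving all their distances. The lower bound of Larsen and Nelson [8] therefore shows that $\Omega(\varepsilon^{-2}\log k)$ dimensions are necessary when $d\ge k$ and $\varepsilon\ge k^{-0.49}$.

**Organization.** Section 2 states two routine lemmas, which are proved in Appendix A. Section 3 explains the idea. Section 4 decomposes the error and Section 5 bounds it. Appendix B extends the result to dense and sparse sign matrices.

## 2 Preliminaries

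Vectors are row vectors, $M_i$ is the $i$th row of $M$, and $t_+=\max(t,0)$. The indices $i,j$ range over $\{1,\dots,n\}$, and double sums include $i=j$.

We identify a clustering with the $n\times n$ matrix

$$
P_{ij}=\begin{cases}1/|C| & \text{if $i$ and $j$ lie in the same cluster $C$,}\\ 0&\text{otherwise.}\end{cases}
$$

This is the matrix $XX^T$ of [1]. Multiplication by $P$ replaces each row by the centroid of its cluster, so the cost of $P$ on a matrix $M$ with $n$ rows is $\operatorname{cost}_P(M)=\|(I-P)M\|_F^2$. We write $\mathrm{OPT}=\min_P\operatorname{cost}_P(A)$.

**Lemma 2.1** (folklore)**.** *Every clustering $P$ has the following properties.*

1. *$P$ is an orthogonal projection with nonnegative entries, and each row and column sums to $1$.*
2. $\sum_{i,j}P_{ij}^2\le k$.
3. $\operatorname{cost}_P(M)=\frac12\sum_{i,j}P_{ij}\|M_i-M_j\|^2$ *for every $M$.*

**Definition 2.2.** *The matrix $AS$ is an $(\varepsilon,k)$-means cost preserving sketch of $A$ if every clustering $P$ satisfies*

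$$|\operatorname{cost}_P(AS)-\operatorname{cost}_P(A)|\le\varepsilon\cdot\operatorname{cost}_P(A).$$

**Random Projections.** The error that $S$ makes on inner products is the symmetric bilinear form

$$q(u,v)=\langle uS,vS\rangle-\langle u,v\rangle .$$

Given a tolerance $\eta>0$, define the *excess* of a pair of vectors by

$$Z(u,v)=\left(\frac{|q(u,v)|}{\eta\,\|u\|\,\|v\|}-1\right)_+ ,$$

with $Z(u,v)=0$ if either vector is zero. For every $S$, $u$ and $v$ we then have

$$|q(u,v)|\le\eta\,\bigl(1+Z(u,v)\bigr)\,\|u\|\,\|v\|. \tag{1}$$

The usual Chernoff calculation shows that the excess of one fixed pair is exponentially small in $\eta^2m$.

**Lemma 2.3.** *Let $0<\eta\le1$, $0<\theta\le\frac13$ and $m\ge8\eta^{-2}\ln(1/\theta)$. If $S\in\mathbb R^{d\times m}$ has independent $N(0,1/m)$ entries, then*

$$\mathbb E\,Z(u,v)^2\le\theta\qquad\text{for all fixed }u,v\in\mathbb R^d. \tag{2}$$

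## 3 Our Techniques

As in the $9+\varepsilon$ analysis of Cohen et al. [4], we write each point as its optimal center plus a residual $R_i$. Expanding the error of a clustering gives terms involving no residual, one residual, or a pair of residuals. The first two kinds are easy to control because there are only $k$ centers. The difficulty lies in the last kind, which contributes

$$\sum_{i,j}P_{ij}\,q(R_i,R_j).$$

There are two natural ways to bound this sum for all $P$.

a. If every pair satisfies $|q(R_i,R_j)|\le\eta\|R_i\|\|R_j\|$, the sum is at most $\eta\cdot\mathrm{OPT}$, because $P$ is nonnegative with unit row and column sums. This loses no factor of $k$, but controlling all pairs takes about $\eta^{-2}\log n$ dimensions.

b. Cauchy–Schwarz bounds the sum by $\sqrt k\,\bigl(\sum_{i,j}q(R_i,R_j)^2\bigr)^{1/2}$. This is the approximate matrix multiplication argument [10] as used in [4]. It needs no union bound, but compensating for the factor $\sqrt k$ takes about $k/\eta^2$ dimensions.

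We split each term as in (1), and apply (a) to the part within the tolerance and (b) to the excess. The factor $\sqrt k$ then multiplies an exponentially small quantity, so $O(\eta^{-2}\log k)$ dimensions compensate for it.

This split is the step we believe to be new. Bounding the expected distortion above a threshold is an idea found in [9, Definition 2.1], and both [1] and [9] exploit that a $1/\mathrm{poly}(k/\varepsilon)$ fraction of distorted pairs can be tolerated.

## 4 An Error Decomposition

Fix an optimal clustering $P^*$ of $A$, and put $B=P^*A$ and $R=A-B$. Then $B$ has at most $k$ distinct rows, and $\sum_i\|R_i\|^2=\mathrm{OPT}$. Define

$$D_{ij}=B_i-B_j,\qquad V_{ij}=R_i+2D_{ij}.$$

These vectors depend neither on $S$ nor on the clustering $P$ being evaluated.

**Lemma 4.1.** *For every $S$ and every clustering $P$,*

$$\operatorname{cost}_P(AS)-\operatorname{cost}_P(A)=\frac12\sum_{i,j}P_{ij}\,q(D_{ij},D_{ij})+\sum_{i,j}P_{ij}\,q(R_i,V_{ij})-\sum_{i,j}P_{ij}\,q(R_i,R_j).$$

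*Proof.* By Lemma 2.1, the left side equals $\frac12\sum_{i,j}P_{ij}\,q(A_i-A_j,A_i-A_j)$. Since $A_i-A_j=D_{ij}+R_i-R_j$ and $D_{ji}=-D_{ij}$, bilinearity gives

$$q(A_i-A_j,A_i-A_j)=q(D_{ij},D_{ij})+q(R_i,V_{ij})+q(R_j,V_{ji})-2q(R_i,R_j).$$

The two middle terms have the same weighted sum because $P$ is symmetric. $\square$

The lengths of these vectors can be charged to the cost of $P$.

**Lemma 4.2.** *Let $P$ be a clustering and $c=\operatorname{cost}_P(A)$. Then*

$$\sum_{i,j}P_{ij}\|D_{ij}\|^2\le8c\qquad\text{and}\qquad\sum_{i,j}P_{ij}\|V_{ij}\|^2\le49c.$$

*Proof.* Since $I-P$ is an orthogonal projection and $\|R\|_F^2=\mathrm{OPT}\le c$,

$$\|(I-P)B\|_F\le\|(I-P)A\|_F+\|R\|_F\le2\sqrt c.$$

The first sum equals $2\|(I-P)B\|_F^2$ by Lemma 2.1, so it is at most $8c$. Also $\sum_{i,j}P_{ij}\|R_i\|^2=\mathrm{OPT}\le c$. By the triangle inequality, the square root of the second sum is at most $\sqrt c+2\sqrt{8c}\le7\sqrt c$. $\square$

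## 5 Analysis of the Random Projection

Let $Z_i=\max_jZ(R_i,V_{ij})$. We use one event for each sum in Lemma 4.1. None of them refers to $P$.

1. $\mathcal E_1$: $\ Z(D_{ij},D_{ij})\le1$ for all $i,j$.
2. $\mathcal E_2$: $\ \sum_i\|R_i\|^2Z_i^2\le\mathrm{OPT}$.
3. $\mathcal E_3$: $\ \sum_{i,j}\|R_i\|^2\|R_j\|^2Z(R_i,R_j)^2\le\mathrm{OPT}^2/k$.

**Lemma 5.1.** *If $S$ satisfies (2), then all three events hold with probability at least $1-3k^2\theta$.*

*Proof.* The vectors $D_{ij}$ take at most $k^2$ distinct values. By Markov's inequality and a union bound, $\mathcal E_1$ fails with probability at most $k^2\theta$.

For fixed $i$, the vector $V_{ij}$ depends on $j$ only through $B_j$, so it takes at most $k$ values. Bounding the maximum by the sum over these values gives $\mathbb E\,Z_i^2\le k\theta$. The left sides of $\mathcal E_2$ and $\mathcal E_3$ therefore have expectations at most $k\theta\cdot\mathrm{OPT}$ and $\theta\cdot\mathrm{OPT}^2$, respectively. By Markov's inequality, each of these two events fails with probability at most $k\theta$. (If $\mathrm{OPT}=0$, then $R=0$ and both always hold.) $\square$

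**Theorem 5.2.** *Let $A\in\mathbb R^{n\times d}$, $k\ge1$ and $\varepsilon,\delta\in(0,1)$. Let $S\in\mathbb R^{d\times m}$ have independent $N(0,1/m)$ entries, where*

$$m\ge8\left(\frac{24}{\varepsilon}\right)^2\ln\frac{3k^2}{\delta}.$$

*Then, with probability at least $1-\delta$, the matrix $AS$ is an $(\varepsilon,k)$-means cost preserving sketch of $A$.*

*Proof.* Take $\eta=\varepsilon/24$ and $\theta=\delta/(3k^2)$. By Lemmas 2.3 and 5.1, the events $\mathcal E_1,\mathcal E_2,\mathcal E_3$ hold together with probability at least $1-\delta$. Fix an $S$ for which they do. Let $P$ be any clustering and let $c=\operatorname{cost}_P(A)\ge\mathrm{OPT}$. We apply (1) to each sum of Lemma 4.1.

For the first sum, $\mathcal E_1$ and Lemma 4.2 give

$$\frac12\sum_{i,j}P_{ij}\,|q(D_{ij},D_{ij})|\le\eta\sum_{i,j}P_{ij}\|D_{ij}\|^2\le8\eta c. \tag{3}$$

For the second sum, $\mathcal E_2$ and $(1+Z_i)^2\le2+2Z_i^2$ give $\sum_i(1+Z_i)^2\|R_i\|^2\le4c$. By Cauchy–Schwarz, the unit row sums of $P$, and Lemma 4.2,

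$$
\begin{aligned}
\sum_{i,j}P_{ij}\,|q(R_i,V_{ij})|
&\le\eta\sum_{i,j}P_{ij}\,(1+Z_i)\|R_i\|\,\|V_{ij}\|\\
&\le\eta\Bigl(\sum_i(1+Z_i)^2\|R_i\|^2\Bigr)^{1/2}\Bigl(\sum_{i,j}P_{ij}\|V_{ij}\|^2\Bigr)^{1/2}\le14\eta c.
\end{aligned}\tag{4}
$$

For the third sum, note that $\sum_{i,j}P_{ij}\|R_i\|\|R_j\|\le\frac12\sum_{i,j}P_{ij}\bigl(\|R_i\|^2+\|R_j\|^2\bigr)=\mathrm{OPT}$. We apply Cauchy–Schwarz to the excess alone, and then use Lemma 2.1 and $\mathcal E_3$:

$$
\begin{aligned}
\sum_{i,j}P_{ij}\,|q(R_i,R_j)|
&\le\eta\sum_{i,j}P_{ij}\|R_i\|\|R_j\|+\eta\sum_{i,j}P_{ij}\|R_i\|\|R_j\|\,Z(R_i,R_j)\\
&\le\eta\cdot\mathrm{OPT}+\eta\Bigl(\sum_{i,j}P_{ij}^2\Bigr)^{1/2}\Bigl(\sum_{i,j}\|R_i\|^2\|R_j\|^2Z(R_i,R_j)^2\Bigr)^{1/2}\\
&\le\eta\cdot\mathrm{OPT}+\eta\sqrt k\cdot\frac{\mathrm{OPT}}{\sqrt k}\le2\eta c.
\end{aligned}\tag{5}
$$

Adding (3), (4) and (5) yields $|\operatorname{cost}_P(AS)-\operatorname{cost}_P(A)|\le24\eta c=\varepsilon c$. $\square$

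## A Proofs Deferred from Section 2

*Proof of Lemma 2.1.* After reordering the indices, $P$ is block diagonal with at most $k$ blocks. The block of a cluster $C$ has all entries equal to $1/|C|$. It is symmetric, idempotent and nonnegative, its rows sum to $1$, and its squared entries sum to $1$. This proves the first two items. For the third,

$$\frac12\sum_{i,j}P_{ij}\|M_i-M_j\|^2=\sum_i\|M_i\|^2-\sum_{i,j}P_{ij}\langle M_i,M_j\rangle=\operatorname{tr}\bigl(M^T(I-P)M\bigr)=\|(I-P)M\|_F^2.\qquad\square$$

*Proof of Lemma 2.3.* The excess is invariant under scaling, so we may assume that $u$ and $v$ are unit vectors.

First let $u=v$. Then $Y=q(u,u)$ is distributed as $\chi^2_m/m-1$. For $|t|\le\frac14$,

$$\ln\mathbb E\,e^{tmY}=m\Bigl(-t-\tfrac12\ln(1-2t)\Bigr)=m\sum_{\ell\ge2}\frac{(2t)^\ell}{2\ell}\le\frac{mt^2}{1-2|t|}\le2mt^2.$$

Put $t=\eta/4$ and $s=\eta^2m/4$. Then $2mt^2=s/2$ and $s\,Z(u,u)=(tm|Y|-s)_+$. Since $(z_+)^2\le e^z$ for all real $z$,

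$$s^2\,\mathbb E\,Z(u,u)^2\le e^{-s}\bigl(\mathbb E\,e^{tmY}+\mathbb E\,e^{-tmY}\bigr)\le2e^{-s/2}.$$

As $s\ge2\ln(1/\theta)\ge2$, this gives $\mathbb E\,Z(u,u)^2\le\theta$.

The general case follows by the standard polarization argument. Let $x=\frac{u+v}2$ and $y=\frac{u-v}2$. Then $q(u,v)=q(x,x)-q(y,y)$ and $\|x\|^2+\|y\|^2=1$. Applying (1) to both terms gives

$$Z(u,v)\le\|x\|^2Z(x,x)+\|y\|^2Z(y,y).$$

By convexity of the square, $\mathbb E\,Z(u,v)^2\le\|x\|^2\theta+\|y\|^2\theta=\theta$. $\square$

## B A Brief Remark on Sign Matrices

This appendix is not needed for Theorem 5.2. That proof uses the distribution of $S$ only through (2). Suppose that, for some $p\ge2$ and all unit vectors $u$,

$$\mathbb E\,\bigl|\|uS\|^2-1\bigr|^p\le\eta^p\theta. \tag{6}$$

Since $((z-1)_+)^2\le z^p$ for $z\ge0$, we get $\mathbb E\,Z(u,u)^2\le\theta$. The polarization argument above then gives (2). Two standard families satisfy (6) with $p\in\Theta(\log\frac1\theta)$ and $m\in\Theta(\eta^{-2}\log\frac1\theta)$.

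- **Dense sign matrices**, with independent uniform entries $\pm1/\sqrt m$. The Hanson–Wright inequality (see [7, Theorem 4]) states that $\mathbb E|\sigma T\sigma^T-\operatorname{tr}T|^p\le C^p\max\{\sqrt p\,\|T\|_F,\,p\|T\|_2\}^p$ for a uniform sign vector $\sigma$, a symmetric matrix $T$ and a universal constant $C$. Take $T$ block diagonal with $m$ blocks $u^Tu/m$. Then $\|T\|_F=m^{-1/2}$ and $\|T\|_2=1/m$, and (6) follows.
- **The sparse sign matrices of Kane and Nelson**, with $\Theta(\eta^{-1}\log\frac1\theta)$ nonzero entries per row of $S$. For these, (6) is the moment bound established in the proof of [7, Theorem 13].

With $\eta=\varepsilon/24$ and $\theta=\delta/(3k^2)$, both families give the conclusion of Theorem 5.2 in $O(\varepsilon^{-2}\log(2k/\delta))$ dimensions. Together with Gaussian matrices, these are the three constructions listed after Theorem 2.5 of [1].
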